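# Centroid Approximation for Bootstrap: A Short Proof of the Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid approximation compresses the bootstrap distribution into a few jointly trained models. Ye & Liu (2022) justify it with two theorems: the centroids stay near the true parameter throughout training, and the training objective tracks a squared Wasserstein distance. Their argument relies on a case analysis, a truncation that changes with the iterate, and Gaussian tail estimates. We give a short, self-contained proof that replaces all three with one second-moment bound. Stability becomes a one-line induction, and the Wasserstein approximation follows by integrating a gradient estimate. The proof also removes the logarithmic factors, giving the rates $n^{-1/2}$ and $n^{-3/2}$, and allows a constant learning rate.

## 1 Introduction

Bootstrap measures the uncertainty of an estimator by refitting it to randomly reweighted data (Efron, 1979). Every refit is another model to store and evaluate. To limit this cost, Ye & Liu (2022) train a small number $m$ of *centroids*, each on the reweightings for which it beats the others. Their Theorem 1 says that, with $n$ data points, all centroids remain within $O_p(\sqrt{(\log n)/n})$ of the true parameter forever. Their Theorem 2 concludes that the training objective is a surrogate for the squared Wasserstein distance to the bootstrap distribution.

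These results look delicate because the centroids interact. The set of reweightings assigned to one centroid depends on the data and on all the other centroids, and it changes at each of infinitely many iterations. This suggests the following question:

*Can we control the centroids without knowing **which** reweightings they receive?*

We show that it is enough to know the probability of that set. We attach to each weight vector $w$ one number $\xi_w$, which measures its sampling noise and does not depend on the iteration. Since $\mathbb E\xi_w^2=O(1/n)$, the average of $\xi_w$ is small on all sets of non-negligible probability at once. Each training step is therefore a fixed linear contraction plus a small error.

We prove both theorems in this way, with sharper rates and without using any lemma of Ye & Liu (2022). Their statements leave the parameter space and the weight distribution partly unspecified. Section 2 fixes the standard reading, and Appendix B shows that the statements are false without conventions of this kind.

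**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, $[m]=\{1,\dots,m\}$, and $\mathbf 1$ is the all-ones vector. Derivatives are taken in $\theta$. The expectation $\mathbb E_\pi$ averages over the weights with the data fixed. In contrast, $\mathbb E$ and $O_p$ refer to all the randomness, including the initialization. The dimension $d$ is fixed.

## 2 Background

Let $x_1,\dots,x_n$ be i.i.d., and let $\ell(x,\theta)$ be a loss on $\Theta\subseteq\mathbb R^d$. The bootstrap, empirical and population losses are
$$
\mathcal L_w(\theta)=\frac1n\sum_{i=1}^n w_i\,\ell(x_i,\theta),\qquad \mathcal L=\mathcal L_{\mathbf 1},\qquad \mathcal L_\infty(\theta)=\mathbb E\,\ell(x_1,\theta).
$$
Their minimizers over $\Theta$ are $\hat\theta_w$, $\hat\theta$ and $\theta_0$, the first two chosen measurably. The ideal bootstrap distribution $\rho_\pi$ is the law of $\hat\theta_w$ under $w\sim\pi$, given the data.

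**Parameter Space.** Ye & Liu (2022) use Taylor expansions between points of $\Theta$ and take $\theta_0$ to be *the* population minimizer. Accordingly, we take $\Theta$ convex and $\theta_0$ well separated: outside any neighborhood of $\theta_0$, the infimum of $\mathcal L_\infty$ exceeds $\mathcal L_\infty(\theta_0)$. For compact $\Theta$, separation is just uniqueness of the minimizer. Theorem 1 does not use separation.

**Weights.** Their model case is multinomial resampling, and their proof applies the central limit theorem to weighted averages. We allow any nonnegative weights, independent of the data, with
$$
\mathbb E\sum_{i=1}^n w_i^2=O(n),\qquad \mathbb E(\bar w-1)^2=O(1/n),\qquad\text{where } \bar w=\frac1n\sum_{i=1}^n w_i. \tag{1}
$$
This covers multinomial weights, the Bayesian bootstrap, and i.i.d. nonnegative weights with mean one and finite variance. It also covers the whole exchangeable class of Præstgaard & Wellner (1993).

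## 3 Method

Put $H=\nabla^2\mathcal L_\infty(\theta_0)$ and $\|v\|_D^2=v^\top Hv$. We compare the two objectives
$$
\mathbb E_\pi\Big[\min_{j\in[m]}\|\theta_j-\hat\theta_w\|_D^2\Big]
\qquad\text{and}\qquad
\mathbb E_\pi\Big[\min_{j\in[m]}\mathcal L_w(\theta_j)\Big]. \tag{2}
$$
The first is the least squared Wasserstein distance, in the norm $\|\cdot\|_D$, from $\rho_\pi$ to a distribution supported on $\theta_1,\dots,\theta_m$ (Canas & Rosasco, 2012). The second is the computable surrogate of Ye & Liu (2022).

### 3.1 Training

We study the same ideal dynamics as they do. Each $\theta_j^*(0)$ is drawn from $\rho_\pi$. At iteration $t$, centroid $j$ receives the cell
$$
S_j(t)=\Big\{w:\ \mathcal L_w(\theta_j^*(t))=\min_{k\in[m]}\mathcal L_w(\theta_k^*(t))\Big\}.
$$
Given a threshold $\gamma>0$ and learning rates $\epsilon_t\ge0$, it moves to $\theta_j^*(t+1)=\theta_j^*(t)-\epsilon_t\phi_j(t)$, where
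$$
\phi_j(t)=
\begin{cases}
\mathbb E_\pi\big[\nabla\mathcal L_w(\theta_j^*(t))\mid S_j(t)\big] & \text{if }\pi(S_j(t))>\gamma,\\[2pt]
\nabla\mathcal L(\theta_j^*(t)) & \text{otherwise.}
\end{cases} \tag{3}
$$

**Comparing with the Original Proof.** Ye & Liu (2022) expand the squared distance to $\theta_0$ separately for the two branches of (3). In the first branch, they cut the cell according to whether $\hat\theta_w$ is closer to $\theta_0$ than the current centroid, and bound the discarded part by a Gaussian tail. For Theorem 2 they expand around $\hat\theta_w$, which leaves cubic terms to be averaged over $\pi$. These steps call for tail and moment bounds beyond convergence in distribution.

We expand around the fixed point $\theta_0$ instead. Both branches of (3) then obey the same inequality, and no cell is cut. For Theorem 2 we estimate only the gradient of the difference between $\mathcal L_w$ and its quadratic model, so second moments suffice.

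## 4 Theory

The following are the four assumptions of Ye & Liu (2022), without their bound on third derivatives, which we do not need.

**Assumption 1 (Smoothness and boundedness).** There is $0<c<\infty$ such that, for all $x$ and all $\theta,\theta'\in\Theta$,
$$
\|\theta\|\le c,\qquad \|\nabla^2\ell(x,\theta)\|\le c,\qquad \|\nabla^2\ell(x,\theta)-\nabla^2\ell(x,\theta')\|\le c\|\theta-\theta'\|.
$$

No bound on the gradient of $\ell$ is imposed.

**Assumption 2 (Asymptotic normality).** Both $\sqrt n(\hat\theta_w-\hat\theta)$ and $\sqrt n(\hat\theta-\theta_0)$ converge in distribution to $\mathcal N(0,A)$, with $A$ positive definite.

The first limit may be read jointly or conditionally on the data. We use it only through $\hat\theta_w-\theta_0=O_p(n^{-1/2})$.

**Assumption 3 (On the global minimizer).** The smallest eigenvalue $\lambda$ of $H$ is positive.

**Assumption 4 (On the learning rate).** The learning rates satisfy $\sup_t\epsilon_t=O(1/n)$.

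From Assumption 4 we use only that $\sup_t\epsilon_t\le1/\|H\|$ for large $n$.

**Theorem 1.** *In the setting of Section 2, let Assumptions 1–4 hold, and fix $m$ and $\gamma>0$. With probability tending to one, all iterates of (3) lie in $\Theta$, and*
$$
\max_{j\in[m]}\ \sup_{t\ge0}\ \|\theta_j^*(t)-\theta_0\|=O_p(n^{-1/2}).
$$

On a ball of this size, the two objectives in (2) nearly agree, up to a factor of two and a shift.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $B=\mathbb E_\pi\big[\mathcal L_w(\theta_0)-\tfrac12\|\theta_0-\hat\theta_w\|_D^2\big]$, which does not depend on the centroids or on $t$. Then*
$$
\sup_{t\ge0}\left|\,\mathbb E_\pi\Big[\min_{j\in[m]}\mathcal L_w(\theta_j^*(t))\Big]-B-\frac12\mathbb E_\pi\Big[\min_{j\in[m]}\|\theta_j^*(t)-\hat\theta_w\|_D^2\Big]\right|=O_p(n^{-3/2}).
$$

Ye & Liu (2022) state this for some $B$ independent of the centroids, with rate $\sqrt{(\log n)/n^{3/2}}$. Their proof ends with the smaller rate $\sqrt{\log n}/n^{3/2}$. Theorem 2 gives the statement at either rate. The proofs are in Appendix A.

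**When $m$ Also Grows.** The same proofs apply whenever $m+1/\gamma=o(n)$. By (8) below, $\mathbb E\max_j\|\theta_j^*(0)-\theta_0\|^2=O(m/n)$. Hence the radius in (10) is $O_p(\sqrt{(m+1/\gamma)/n})$, and the error in Theorem 2 is at most a constant times its cube.

## 5 Related Work

**Centroid Approximation.** The algorithm and the two theorems are due to Ye & Liu (2022), as is the plan of showing that a small ball is invariant. We know of no other proof of these theorems. Gong et al. (2021) use the same kind of surrogate for the maximizer of a general random function. Ding et al. (2024) study algorithms for finite sums of minima.

**Perturbed Contractions.** Keeping iterates in a ball by comparison with a population contraction is a standard argument, used for EM by Balakrishnan et al. (2017). The fact that a moment bound controls conditional means on all large events underlies *resilience* in robust statistics (Steinhardt et al., 2018). Our proof of Theorem 1 combines these two ideas.

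**Bootstrap Moments.** Kato (2011) and Cheng (2015) prove moment convergence for bootstrap M-estimators by empirical process methods. The second-moment bound we need comes from the classical comparison of quadratic growth with noise (van der Vaart, 1998, Chapter 5), for which a fixed finite net suffices here. The characteristic function argument in Appendix A.1 is the classical converse to the central limit theorem.

## 6 Conclusion

The guarantees for centroid approximation do not depend on the geometry of the cells. The threshold $\gamma$ ensures that every update averages over enough reweightings, and one second-moment bound then controls all iterations together. This gives a shorter proof with sharper rates.

## References

Balakrishnan, S., Wainwright, M. J., and Yu, B. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1), 2017.

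Bentkus, V. On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, 113(2), 2003.

Canas, G. and Rosasco, L. Learning probability measures with respect to optimal transport metrics. *NeurIPS*, 2012.

Cheng, G. Moment consistency of the exchangeably weighted bootstrap for semiparametric M-estimation. *Scandinavian Journal of Statistics*, 42(3), 2015.

Ding, L., Chen, Z., Wang, X., and Yin, W. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070, 2024.

Efron, B. Bootstrap methods: Another look at the jackknife. *Annals of Statistics*, 7(1), 1979.

Gong, C., Ye, M., and Liu, Q. Argmax centroid. *NeurIPS*, 2021.

Kato, K. A note on moment convergence of bootstrap M-estimators. *Statistics & Decisions*, 28(1), 2011.

Præstgaard, J. and Wellner, J. A. Exchangeably weighted bootstraps of the general empirical process. *Annals of Probability*, 21(4), 1993.

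Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

Ye, M. and Liu, Q. Centroid approximation for bootstrap: Improving particle quality at inference. *ICML*, 2022. arXiv:2110.08720.

## A Proof

Translate so that $\theta_0=0$, enlarging $c$ if necessary. Constants $C$ depend only on $\ell$, $\Theta$ and the data distribution. Both theorems follow from the next estimate.

**Theorem 3.** *Under Assumptions 1–3, $\Theta$ contains a closed ball of some radius $r_0>0$ around $0$. There are data-dependent numbers $\xi_w\ge0$ with $\mathbb E\xi_w^2+\mathbb E\xi_{\mathbf 1}^2=O(1/n)$ such that, for all $w$ and all $\theta\in\Theta$,*
$$
\|\nabla\mathcal L_w(\theta)-H\theta\|\le C(\xi_w+\|\theta\|^2), \tag{4}
$$
$$
\|\nabla\mathcal L_w(\theta)-H(\theta-\hat\theta_w)\|\le C(\xi_w^2+\|\theta\|^2). \tag{5}
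$$

### A.1 Proof of Theorem 3

**The gradient has finite variance.** If $0$ were on the boundary of the convex set $\Theta$, then $\sqrt n\hat\theta$ would lie in a fixed closed half-space, contradicting Assumption 2. This gives $r_0$. With probability tending to one, $\hat\theta$ is therefore interior and $\nabla\mathcal L(\hat\theta)=0$, so $\|\nabla\mathcal L(0)\|\le c\|\hat\theta\|=O_p(n^{-1/2})$.

Let $Y_i$ be a fixed coordinate of $\nabla\ell(x_i,0)$, with characteristic function $\psi$. Since $n^{-1/2}\sum_iY_i$ is tight, there is $\tau>0$ with $|\psi(\tau/\sqrt n)|^{2n}\ge1/2$ for all $n$. As $1-u\le-\log u$,
$$
n\,\mathbb E\Big[1-\cos\frac{\tau(Y_1-Y_2)}{\sqrt n}\Big]=n\big(1-|\psi(\tau/\sqrt n)|^2\big)\le\log2.
$$
Fatou's lemma gives $\mathbb E(Y_1-Y_2)^2<\infty$, and hence $\mathbb EY_1^2<\infty$. With Assumption 1, this lets us differentiate $\mathcal L_\infty$ twice under the expectation. In particular, $\mathbb E\nabla\ell(x_1,0)=\nabla\mathcal L_\infty(0)=0$.

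**The noise level.** There is $\kappa>0$ with $\mathcal L_\infty(\theta)-\mathcal L_\infty(0)\ge\kappa\|\theta\|^2$ on $\Theta$. Near $0$ this follows from Assumption 3, and elsewhere from separation and boundedness. Fix a finite $\kappa/(2c)$-net $N\subset\Theta$ containing $0$. Put $Z_w=\mathcal L_w-\mathcal L_\infty$ and
$$
\xi_w=|\bar w-1|+\|\nabla\mathcal L_w(0)\|+\max_{z\in N}\|\nabla^2Z_w(z)\|. \tag{6}
$$
If $f(x_1)$ has mean $\mu$ and finite variance $v$, then conditioning on $w$ and using (1) gives
$$
\mathbb E\Big(\frac1n\sum_iw_if(x_i)-\mu\Big)^2=\frac v{n^2}\,\mathbb E\sum_iw_i^2+\mu^2\,\mathbb E(\bar w-1)^2=O(1/n).
$$
Applied to the finitely many entries in (6), this yields $\mathbb E\xi_w^2=O(1/n)$. The constant weights $\mathbf 1$ also satisfy (1), so $\mathbb E\xi_{\mathbf 1}^2=O(1/n)$. The rest of the proof is deterministic.

**Proof of (4).** The Hessian of $\mathcal L_w$ is $c(1+\xi_w)$-Lipschitz and is within $\xi_w$ of $H$ at $0$. Integrating it along $[0,\theta]$ and using $\|\theta\|\le c$, we get
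$$
\|\nabla\mathcal L_w(\theta)-\nabla\mathcal L_w(0)-H\theta\|\le C(\xi_w+\|\theta\|)\|\theta\|. \tag{7}
$$
Since $\|\nabla\mathcal L_w(0)\|\le\xi_w$, this gives (4). For this part $N=\{0\}$ would do, so separation is not needed.

**Proof of (5).** The Hessian of $Z_w$ is $c(2+\xi_w)$-Lipschitz and has norm at most $\xi_w$ on $N$. Its norm is thus at most $\kappa+C\xi_w$ on all of $\Theta$. Let $s=\|\hat\theta_w\|$. From $\mathcal L_w(\hat\theta_w)\le\mathcal L_w(0)$ and Taylor's theorem,
$$
\kappa s^2\le Z_w(0)-Z_w(\hat\theta_w)\le\xi_ws+\tfrac12(\kappa+C\xi_w)s^2.
$$
Subtracting $\kappa s^2/2$ and using $s\le c$ gives
$$
\|\hat\theta_w\|\le C\xi_w. \tag{8}
$$
It follows that
$$
\|\nabla\mathcal L_w(0)+H\hat\theta_w\|\le C\xi_w^2. \tag{9}
$$
Indeed, if $s<r_0$, then $\nabla\mathcal L_w(\hat\theta_w)=0$, and we apply (7) at $\hat\theta_w$ together with (8). If $s\ge r_0$, then (8) shows both that the left side of (9) is at most $C\xi_w$ and that $\xi_w\ge r_0/C$. Adding (7) and (9) proves (5). ∎

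### A.2 Proof of Theorem 1

Fix $C$ as in Theorem 3. We may assume $\gamma\le1$, since all $\gamma\ge1$ give the same dynamics. Define
$$
\sigma^2=\xi_{\mathbf 1}^2+\mathbb E_\pi\xi_w^2,\qquad r=\max_{j\in[m]}\|\theta_j^*(0)\|+\frac{2C\sigma}{\lambda\sqrt\gamma}. \tag{10}
$$
By Markov's inequality and Assumption 2, both $\sigma$ and $r$ are $O_p(n^{-1/2})$. We work on the event $r\le\min\{r_0,\lambda/(2C)\}$, whose probability tends to one.

By Cauchy–Schwarz, $\mathbb E_\pi[\xi_w\mid S]\le\sigma/\sqrt\gamma$ for *every* event $S$ with $\pi(S)>\gamma$. Also $\xi_{\mathbf 1}\le\sigma/\sqrt\gamma$. So if $\|\theta_j^*(t)\|\le r$, then (4) gives, in either branch of (3),
$$
\|\phi_j(t)-H\theta_j^*(t)\|\le C(\sigma/\sqrt\gamma+r^2)\le\lambda r.
$$
For large $n$ we have $\epsilon_t\le1/\|H\|$, so $\|I-\epsilon_tH\|=1-\epsilon_t\lambda$, and
$$
\|\theta_j^*(t+1)\|\le(1-\epsilon_t\lambda)r+\epsilon_t\lambda r=r.
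$$
By induction, $\|\theta_j^*(t)\|\le r$ for all $j$ and $t$. ∎

### A.3 Proof of Theorem 2

Work on the same event. Let $\Delta_w(\theta)=\mathcal L_w(\theta)-\tfrac12\|\theta-\hat\theta_w\|_D^2$, so that $B=\mathbb E_\pi\Delta_w(0)$. The left side of (5) is $\|\nabla\Delta_w(\theta)\|$. Hence $|\Delta_w(\theta)-\Delta_w(0)|\le Cr(\xi_w^2+r^2)$ whenever $\|\theta\|\le r$, and in particular at every $\theta_j^*(t)$. Since $|\min_ja_j-\min_jb_j|\le\max_j|a_j-b_j|$,
$$
\Big|\min_j\mathcal L_w(\theta_j^*(t))-\Delta_w(0)-\tfrac12\min_j\|\theta_j^*(t)-\hat\theta_w\|_D^2\Big|\le Cr(\xi_w^2+r^2).
$$
Averaging over $\pi$ bounds the error, for all $t$, by $Cr(\sigma^2+r^2)=O_p(n^{-3/2})$. ∎

## B On the Conventions of Section 2

The two examples below are not used in the proofs. They show that the condition on the weights and the separation condition cannot simply be omitted, even for the original rates. Both take $m=1$, $\gamma<1$ and $\epsilon_t=1/n$.

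**Weights.** Let $\Theta=[-2,2]$ and $\ell(x,\theta)=(x-\theta)^2/2$, with $x$ uniform on $\{\pm1\}$. Let $w=(n,0,\dots,0)$ with probability $p=n^{-1/4}$, and let $w$ be multinomial otherwise. Assumptions 1–4 hold because $p\to0$. The centroid converges to $(1-p)\bar x+px_1$, which has size of order $n^{-1/4}$. So Theorem 1 fails for unrestricted $\pi$.

**Separation.** Let $\Theta=[-1,1)$, let $x=(a,b)$ be uniform on $[-1,1]^2$, use multinomial weights, and take
$$
\ell(x,\theta)=(1-\theta)^{7/2}(\theta^2/2-a\theta)-b\,\theta^2(1-\theta)^2.
$$
Assumptions 1 and 3 hold with $\theta_0=0$ and $H=1$, but $\mathcal L_\infty(\theta)\to\mathcal L_\infty(0)$ as $\theta\to1$. The loss $\mathcal L_w$ is $\ell$ evaluated at the weighted mean $(a_w,b_w)$. Its infimum is almost surely negative, and is therefore attained.

As $(a_w,b_w)\to0$, the minimum over $[-1,\frac12]$ is $-(1+o(1))a_w^2/2$, attained at $(1+o(1))a_w$. The infimum over $[\frac12,1)$ is of order $-\max(b_w,0)^{7/3}$. Since $n^{-7/6}\ll n^{-1}$, the first region wins with probability tending to one, and Assumption 2 holds.

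For a small fixed $\delta>0$, however, the second region wins on the event
$$
\{|a_w|\le\delta n^{-7/12},\ 1\le\sqrt n\,b_w\le2\}.
$$
For a normalized sum of i.i.d. standardized vectors $V_i\in\mathbb R^2$, the probability of any convex set is within $O(\mathbb E\|V_1\|^3/\sqrt n)$ of its Gaussian probability (Bentkus, 2003). Applied given the data, this shows that the event has $\pi$-probability of order $n^{-1/12}$, in probability. Since $\hat\theta_w\ge-C(|a_w|+|b_w|)$ always, $\mathbb E_\pi\hat\theta_w$ is at least of order $n^{-1/12}$.

The centroid runs gradient descent on $\mathcal L$. It travels from its initial draw to $\hat\theta$, a distance of order $n^{-1/2}$. Along this segment, $\mathcal L(\theta)-\frac12\mathbb E_\pi(\theta-\hat\theta_w)^2$ has derivative $\mathbb E_\pi\hat\theta_w+O_p(n^{-1/2})$. It therefore varies by at least order $n^{-7/12}\gg\sqrt{(\log n)/n^{3/2}}$. So, without separation, Theorem 2 fails for every choice of $B$.
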